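# The Price of Determinism in Black-Box Certified Defenses against Data Poisoning

Claude

*Autonomous unpublished manuscript*

## Abstract

Aggregation defenses certify predictions against data poisoning by voting over classifiers that each see a $1/k$ fraction of $N$ training samples. With freshly drawn subsets, an accurate base learner yields a certified radius of order $k$. Finite Aggregation replaces the random draw with fixed hash functions. We determine what determinism costs when the guarantee must hold for every data distribution and every base learner.

We study unordered training sets of $b$-bit samples, with at least $N$ possible inputs, and defenses that call the learner as a black box $\mathrm{poly}(N,b)$ times. We assume that $N/k$ and $\sqrt k$ exceed a large constant times $\log(Nb)$. Up to logarithmic factors, the best radius for a deterministic defense is then $k^{2/3}$ if it must preserve high test accuracy. It is $k^{1/2}$ if it must preserve each prediction that the learner makes reliably. The lower bounds cover adaptive training, arbitrary aggregation rules and short random seeds.

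The upper bounds come from **Self-Seeded Aggregation**, which takes its randomness from a rounded copy of the training set. Its hash functions are obtained by a probabilistic argument, and its ensemble is polynomial but impractically large. The loss is caused by repeated samples: radius $\Omega(k)$ is restored when no sample has probability above $1/(kN)$.

## 1. Introduction

Training data often comes from sources that cannot be trusted. In a general poisoning attack, an adversary inserts or removes a bounded number of samples in order to change a prediction. A certified defense attaches a radius to each prediction and guarantees that no attack within that radius changes it.

Aggregation defenses come in two kinds. Stochastic ones train on random subsets (Jia et al., 2021; Chen et al., 2020). Deterministic ones select the subsets with fixed hash functions, as in Deep Partition Aggregation (DPA; Levine & Feizi, 2021) and Finite Aggregation (Wang et al., 2022a).

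Wang et al. connect the two kinds through Infinite Aggregation, the vote over all subsamples of rate $1/k$. They view Finite Aggregation as a deterministic approximation of it, under the assumption that the hash functions behave randomly.

Their certificate does not need this assumption, but accuracy does. If the data distribution lies within one hash bucket, most base classifiers receive no data at all. This particular failure looks easy to repair, which raises a question: **can any deterministic ensemble of moderate size match Infinite Aggregation for all distributions and all learners?**

We show that none can, and we find the size of the gap. Let $n=N/k$ be the average size of a training subset. The table gives the certified radius available from an accurate base learner, in the worst case over distributions and learners.

| Black-box defense | Calls to the learner | Preserving test accuracy | Preserving each reliable prediction |
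|---|---|---|---|
| Infinite Aggregation | exponential | $\Omega(k)$ | $\Omega(k)$ |
| DPA with $O(n\log N+\log b)$ fresh random bits | $k$ | $\Omega(k)$ | $\Omega(k)$ |
| **Best defense with no seed, or at most $n/50$ random bits** | $\mathrm{poly}(N,b)$ | $\tilde\Theta(k^{2/3})$ | $\tilde\Theta(k^{1/2})$ |

The table assumes $b$-bit samples, at least $N$ possible inputs, and that $n$ and $\sqrt k$ exceed a large constant times $\log(Nb)$. The notation $\tilde\Theta$ hides powers of $\log(Nb)$.

Within this setting, our contributions are the following.

- We propose **Self-Seeded Aggregation**. With one fixed choice of hash functions, its average base accuracy is within $1/N$ of that of Infinite Aggregation, for every distribution and every learner. It certifies radius $\Omega(\sqrt k)$. A variant certifies $\tilde\Omega(k^{2/3})$ on most test samples when the learner's test error is small.
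- We prove **lower bounds** that match up to logarithmic factors, for all black-box certified defenses with short seeds. They hold even when the base learner has exponentially small error.
- We determine, up to constants, how stable a deterministic choice of subsets can be as a function of **how often samples repeat**.

The lower bounds are worst-case statements, and the hard learner depends on the defense. They do not contradict the measured accuracy of Finite Aggregation on image benchmarks.

## 2. Related Work

**Certified Robustness against Data Poisoning.** Run-off elections (Rezaei et al., 2023) and hash bagging (Chen et al., 2022) refine the defenses above. Their certificates are black-box, so our lower bounds apply to them. The Lethal Dose Conjecture (Wang et al., 2022b) proposes $\Theta(N/n)$ as the limit of robustness and identifies DPA and Finite Aggregation as attaining it. We show that a deterministic black-box reduction of polynomial size cannot attain this order in general.

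**Learning under Targeted Poisoning.** Gao et al. (2021) and Hanneke et al. (2022) prove distribution-free guarantees for partition ensembles. The deterministic learner of Hanneke et al. receives an *ordered* sample whose entries may be replaced. The order supplies randomness that the adversary cannot rearrange. It is absent from the multiset model of Finite Aggregation.

Hanneke et al. and Chornomaz et al. (2025) also show that randomness is needed for vanishing excess error under label noise. That obstruction holds regardless of computation. Ours occurs with noiseless labels and separates small ensembles from Infinite Aggregation, which is itself deterministic. Steinke & Steinke (2025) bound the number of black-box calls needed for differential privacy, where randomness is freely available.

**Techniques.** Using the input as a source of randomness goes back to Goldreich & Wigderson (2002). Angel et al. (2011) thin Poisson processes of known intensity deterministically. We need a thinning that is stable under edits and works for unknown distributions.

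Our construction uses randomly shifted rounding, as in replicable learning (Impagliazzo et al., 2022). Its analysis uses soft covering (Wyner, 1975; Han & Verdú, 1993) and the fixing of random choices by a union bound (Newman, 1991). Our lower bound combines the heavy-query method (Impagliazzo & Rudich, 1989; Barak & Mahmoody-Ghidary, 2009) with hypercontractivity, as used for common randomness by Bogdanov & Mossel (2011).

## 3. (Deterministic) Self-Seeded Aggregation

### 3.1 Notation and Background

**Notation.** Let $\mathcal X_L=\mathcal X\times\mathcal C$ be a finite space of labeled samples, with $0,1\in\mathcal C$, and let $b=\lceil\log_2|\mathcal X_L|\rceil$. Fix integers $N\ge k\ge2$. Put $n=N/k$ and $[t]=\{0,\dots,t-1\}$.

A training set $D$ is a multiset of at most $2N$ samples, and $D(z)$ is the multiplicity of $z$. The attack size is
$$d_{\rm sym}(D,D')=\sum_z|D(z)-D'(z)|.$$
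A clean training set $D\sim P^N$ consists of $N$ independent draws from $P$. We write $\lambda_z=NP(z)$ for the expected multiplicity of $z$.

A base learner $f$ is any map from multisets $S$ to classifiers $f(S,\cdot)$. Let $Q_P$ be the law of the subset obtained by drawing $D\sim P^N$ and keeping each sample independently with probability $1/k$. This is what a base classifier of Infinite Aggregation sees. Define
$$\mathrm{err}(f,P)=\Pr_{S\sim Q_P,\,(x,y)\sim P}[f(S,x)\ne y],\qquad \mathrm{err}_{x,c}(f,P)=\Pr_{S\sim Q_P}[f(S,x)\ne c].$$

**Definition 1 (Black-box certified defense).** A defense receives $D$ and a uniform seed of $\ell$ bits. It calls $f$ on at most $M$ multisets, chosen arbitrarily and adaptively, and sees each resulting classifier in full. For every $x$ it outputs a class $A(D,x)$ and a radius $R(D,x)$.

It must be sound: for every seed, learner and input,
$$d_{\rm sym}(D,D')\le R(D,x)\quad\Longrightarrow\quad A(D',x)=A(D,x).$$
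It is *deterministic* if $\ell=0$.

We use two metrics, with probabilities over the seed and $D\sim P^N$.

- The *certified fraction* is $\mathrm{CF}(r)=\Pr[A(D,x)=y,\ R(D,x)\ge r]$ for an independent $(x,y)\sim P$.
- The *certified agreement* at a fixed input $x$ and class $c$ is $\mathrm{CA}_{x,c}(r)=\Pr[A(D,x)=c,\ R(D,x)\ge r]$. It is the relevant metric when the target need not come from $P$.

**Definition 2 (Splitter).** A splitter maps $D$ to subsets $S_1(D),\dots,S_M(D)$. It has *sensitivity* $\eta$ if one insertion or removal always changes at most $\eta M$ of them. It is *faithful* to $P$ if, for $D\sim P^N$ and a uniform index $I$, the law of $S_I(D)$ is within total variation distance $1/N$ of $Q_P$.

Finite Aggregation has sensitivity $1/k$, but it need not be faithful. Let $V_c(D,x)$ be the fraction of indices $i$ with $f(S_i(D),x)=c$. The following is the usual argument for DPA.

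**Theorem 1 (Voting over a Splitter).** Given a splitter of sensitivity $\eta$, predict the class $c$ that maximizes $V_c$, breaking ties by index. Certify the largest integer $r$ with $V_c-V_{c'}>2\eta r$ for all $c'\ne c$, or $0$ in a tie. This defense is sound. If the splitter is faithful to $P$, then for all $f,x,c$ and integers $r<1/(4\eta)$,
$$\mathrm{CF}(r)\ge1-4\,\mathrm{err}(f,P)-\tfrac4N,\qquad \mathrm{CA}_{x,c}(r)\ge1-4\,\mathrm{err}_{x,c}(f,P)-\tfrac4N.$$

*Proof.* Each edit changes $V_c-V_{c'}$ by at most $2\eta$, which gives soundness. Faithfulness bounds the expected fraction of wrong votes by the learner's error plus $1/N$. Markov's inequality bounds the probability that this fraction exceeds $1/4$. Otherwise the margin is at least $1/2$. ∎

### 3.2 Proposed Design

Self-Seeded Aggregation has an integer parameter $w$, the *width*. Base classifier $i$ has two fixed hash functions: $h^i_{\rm round}$ with values in $[w]$, and $h^i_{\rm keep}$ with values in $[k]$.

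**Definition 3 (Self-Seeded Aggregation).**

- **Round.** Compute the *sketch* $\sigma_i(D)$, the multiset in which $z$ has multiplicity $\lfloor (D(z)+h^i_{\rm round}(z))/w\rfloor$.
- **Select.** For each $z$ and $1\le j\le D(z)$, put the $j$-th copy of $z$ in $S_i(D)$ if $h^i_{\rm keep}(\sigma_i(D),z,j)=0$.
- **Aggregate.** Train on each $S_i(D)$ and vote as in Theorem 1.

The sketch acts as the seed for selection. One edit changes it for only about a $1/w$ fraction of the classifiers. A larger width therefore improves stability, but leaves less randomness in the seed.

### 3.3 Certified Robustness to Data Poisoning

Set $M=bN^{11}$, and draw the hash functions once, independently, from $N^8$-wise independent families. For $1/k\le\mu\le k$, define
$$\rho(k,\mu)=\frac{k}{\ln(e^2k/\mu)}\cdot\begin{cases}\ln(e/\mu),&\mu\le1,\\ \mu^{-1/2},&\mu\ge1.\end{cases}$$

**Theorem 2 (Stable and Faithful Splitting).** There is an absolute constant $c_1>0$ with the following property. Let $w\ge4$, and let $\mathcal P$ be one of these classes.

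(a) All distributions, where $w\le c_1\sqrt k$.

(b) The distributions with $\max_z\lambda_z\le\mu$, where $1/k\le\mu\le k$, $w\le c_1\rho(k,\mu)$ and $n\ge3\ln N$.

(c) The distributions with mass at least $\varepsilon$ on $\{z:\lambda_z\le3w\}$, where $0<\varepsilon<1$, $w\le c_1(\varepsilon k/\ln k)^{2/3}$ and $n\ge3\ln N$.

With probability at least $1-2^{-N}$ over the hash functions, the splitter of Definition 3 has sensitivity $3/w$ and is faithful to all $P\in\mathcal P$ simultaneously.

We fix one successful choice, which makes the defense deterministic. The distribution and the learner may then be chosen with full knowledge of it. Part (a) and Theorem 1 give radius $\Omega(\sqrt k)$ in both metrics.

The proof is in Appendix A. The idea is to compare the supply of randomness with the demand. Consider a sample of expected multiplicity $\lambda$, with $1\le\lambda\le w^2$. Its count fluctuates by $\sqrt\lambda$, so it contributes about $\sqrt\lambda/w$ bits to the sketch. Choosing how many copies to keep consumes about $(\lambda/k)\log(ek/\lambda)$ bits. When $w$ is a small multiple of $\sqrt k$, supply exceeds demand for all such $\lambda$.

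A larger width is possible if only test accuracy matters. Frequent test inputs can be labeled by looking them up in $D$. If infrequent samples carry noticeable mass, they supply enough randomness for the whole training set. We therefore predict the class that maximizes
$$\mathrm{score}_c(D,x)=D\big((x,c)\big)+\tfrac w3\,V_c(D,x).\tag{1}$$

**Theorem 3 (Certified Fraction).** There is an absolute constant $c_2>0$ with the following property. Let $0<\varepsilon<1$, let $k$ be sufficiently large in terms of $\varepsilon$, and let $n\ge3\ln N$. Some deterministic black-box certified defense with $bN^{11}$ calls satisfies, for every $P$ and $f$,
$$\mathrm{CF}\Big(c_2(\varepsilon k/\ln k)^{2/3}\Big)\ge1-77\,\mathrm{err}(f,P)-2\varepsilon.$$

The proof is in Appendix B.

### 3.4 Practical Details

**The choice of hash functions.** A sketch is a sub-multiset of $D$, so it has an $O(Nb)$-bit encoding. Random polynomials over finite fields, one for each prime-power factor of the range, provide the required independence. The defense thus has description length and running time $\mathrm{poly}(N,b)$, apart from training and evaluating the base classifiers. We do not give an explicit successful choice of hash functions.

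**The choice of $M$.** We have not optimized the exponent $11$. The construction locates the limit of deterministic defenses and is not proposed for deployment.

## 4. Analysis and Extension

### 4.1 Limits of Deterministic Certification

**Theorem 4 (The Price of Determinism).** There is an absolute constant $C$ with the following property. Let $|\mathcal X|\ge N$ and $n\ge300$. Consider any black-box certified defense with $2^\ell M\le e^{n/30}$. Put $L=\ln(10M)$ and $\delta=4e^{-n/8}$.

(a) There are $P,f,x,c$ with $\mathrm{err}_{x,c}(f,P)\le\delta$ and
$$\mathrm{CA}_{x,c}\big(C\sqrt k\,L\big)\le0.6.$$

(b) If $L\le\sqrt k$, there are a distribution $P$ with noiseless binary labels and a learner $f$ with $\mathrm{err}(f,P)\le\delta$ and
$$\mathrm{CF}\big(C(kL)^{2/3}\big)\le0.6.$$

On a binary task, one of the two constant classifiers already has certified fraction at least $0.5$ at every radius. Part (b) thus leaves little more than the trivial guarantee.

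The proof is in Appendix C and has three steps.

1. A defense with a short seed can request only a few particular subsets with noticeable probability. A learner can be uninformative on all of these and still be accurate.
2. Every other request depends on random fluctuations of the counts in $D$. A cheap perturbation of those fluctuations changes all such requests.
3. The runs before and after the perturbation then share no informative call. They can be glued into runs on a single learner, so neither can certify the outcome of the other.

For part (b), the adversary must also relabel the copies of the target. At multiplicity $\mu$, this costs about $\mu$ edits, while the perturbation costs about $kL/\sqrt\mu$. Balancing the two gives the exponent $2/3$.

For splitters, we obtain a bound with no logarithmic gap.

**Theorem 5 (Optimal Sensitivity).** There is an absolute constant $c_3>0$ with the following property. Let $n\ge300$, $M\le e^{n/30}$, $1/k\le\mu\le k$ and $|\mathcal X_L|\ge2N/\mu$. If a splitter of sensitivity $\eta$ is faithful to every $P$ with $\max_z\lambda_z\le\mu$, then $\eta\ge c_3/\rho(k,\mu)$.

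This matches Theorem 2(b) up to a constant, and at $\mu=k$ it matches Theorem 2(a). The proof is in Appendix D.

### 4.2 Relating to Infinite Aggregation and Stochastic Defenses

Infinite Aggregation is a splitter with one subset for each map from pairs $(z,j)$, $j\le2N$, to $[k]$. It has sensitivity $1/k$ and is faithful to every distribution. It avoids Theorem 4 through its size. A long seed has the same effect, by a standard limited-independence argument (Appendix E).

**Theorem 6 (Long Seeds).** Let $n\ge3\ln N$. DPA with $k$ calls and a fresh seed of $O(n\log N+\log b)$ bits satisfies both bounds of Theorem 1 for all integers $r<k/4$, for every $P$ and $f$ chosen independently of the seed.

## 5. Discussion of the Parameters

The following comparisons assume the hypotheses of the theorems involved.

**The effect of $M$: computation vs. robustness.** By Theorem 4, a deterministic defense that always reaches radius $\Omega(k)$ needs $\exp(\Omega(\min\{\sqrt k,n\}))$ base classifiers. This applies to every pattern of sample reuse.

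**The effect of $\ell$: randomness vs. robustness.** For polynomial ensembles, $n/50$ random bits leave both exponents unchanged. With $O(n\log N+\log b)$ bits, both become $1$.

**The effect of $\mu$: repetition vs. robustness.** The best inverse sensitivity has order $k$ at $\mu=1/k$, order $k/\log k$ at $\mu=1$, and order $\sqrt k$ at $\mu=k$. Sufficiently diverse data can therefore replace the seed at a constant-factor cost in radius.

## 6. Conclusion

In the worst case over distributions and learners, deterministic black-box ensembles of polynomial size fall polynomially short of Infinite Aggregation. In the parameter range of Section 1, their optimal radius is $\tilde\Theta(k^{2/3})$ for certified fraction and $\tilde\Theta(k^{1/2})$ for certified agreement. Self-Seeded Aggregation and its lookup variant attain these exponents. It remains open to close the logarithmic gaps and to find an explicit construction of practical size.

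## A. Proof of Theorem 2

Since $w\ge4$, taking $c_1$ small ensures that $k$ and $N$ exceed any given constant and that $4w\le k$.

### A.1 One sample

Let $X,X'\sim\mathrm{Poisson}(\lambda)$, let $U$ be uniform on $[w]$, and let $\xi_1,\xi_2,\dots$ be Bernoulli$(1/k)$, all independent. Put
$$\sigma(x)=\lfloor(x+U)/w\rfloor,\qquad s(x)=\xi_1+\dots+\xi_x.$$
Then $s(X)$ is Poisson with mean $\lambda/k$. Call its mass function $q$. For $0<\alpha\le1/2$, define
$$W=\Pr[\sigma(X')=\sigma(X),\ s(X')=s(X)\mid X,U,\xi],\qquad G(\lambda)=\mathbb E\Big[\Big(\frac{W}{q(s(X))}\Big)^{\alpha}\Big].$$

**Lemma 1.** For every $\lambda>0$,
$$G(\lambda)\le\Big[2\min\{1,w/\sqrt\lambda\}\,\big(1+\pi\sqrt{\lambda/k}\big)\Big]^\alpha.\tag{2}$$
For $\lambda\le k$, we also have $G(\lambda)\le1-\mathrm{gain}(\lambda)+\mathrm{cost}(\lambda)$, where
$$\mathrm{cost}(\lambda)=\frac{4\lambda}k\Big(\frac k{\max\{1,\lambda\}}\Big)^\alpha,\qquad \mathrm{gain}(\lambda)=\begin{cases}\frac{\lambda}{16w}\min\{1,\alpha\ln(e/\lambda)\},&\lambda\le1,\\[2pt] \frac\alpha{14}\min\{1,\sqrt\lambda/w\},&\lambda>1.\end{cases}$$

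*Proof.* Every Poisson$(\lambda)$ point mass is at most $1/\sqrt\lambda$, so $W\le\min\{1,w/\sqrt\lambda\}$. With $m=\lambda/k$, Cauchy–Schwarz gives
$$\Big(\sum_s\sqrt{q(s)}\Big)^2\le\sum_sq(s)\Big(1+\frac{(s-m)^2}m\Big)\cdot\sum_s\frac1{1+(s-m)^2/m}\le2(1+\pi\sqrt m).$$
Here the last sum is bounded by the maximum of the summand plus its integral. By Jensen's inequality, $\mathbb E\,q(s(X))^{-\alpha}\le(\sum_s\sqrt{q(s)})^{2\alpha}$. This proves (2).

Now let $\lambda\le k$. If $s(X)\ge1$, then $W\le\Pr[X'\ge1]\le\min\{1,\lambda\}$. Also $q(s)\le(\lambda/k)/s!$ for $s\ge1$, and $\sum_{s\ge1}(s!)^{-1/2}<3$. So this event contributes at most
$$3\min\{1,\lambda\}^\alpha(\lambda/k)^{1-\alpha}=\tfrac34\,\mathrm{cost}(\lambda).$$

Let $W_0=\Pr[\sigma(X')=\sigma(X)\mid X,U]$. The event $s(X)=0$ contributes at most
$$e^{\alpha\lambda/k}\,\mathbb EW_0^\alpha\le\mathbb EW_0^\alpha+\lambda/k\le\mathbb EW_0^\alpha+\tfrac14\,\mathrm{cost}(\lambda).$$
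It remains to show that $1-\mathbb EW_0^\alpha\ge\mathrm{gain}(\lambda)$.

For $\lambda\le1$, put $\beta=1-e^{-\lambda}$. If $U=w-1$ and $X\ge1$, then $W_0\le\beta$. Hence
$$1-\mathbb EW_0^\alpha\ge\frac\beta w(1-\beta^\alpha).$$
The claim follows from $\beta\ge\lambda/2$, $\ln(1/\beta)\ge\frac14\ln(e/\lambda)$ and $1-e^{-u}\ge\frac12\min\{1,u\}$.

For $\lambda>1$, concavity gives $1-W_0^\alpha\ge\alpha(1-W_0)$. Moreover,
$$\mathbb E(1-W_0)=\mathbb E\min\{1,|X-X'|/w\}.$$
The variable $X-X'$ has second moment $2\lambda$ and fourth moment $2\lambda+12\lambda^2\le14\lambda^2$. By the Paley–Zygmund inequality, $|X-X'|\ge\sqrt\lambda$ with probability at least $1/14$. ∎

### A.2 All samples

Write $G(P)=\prod_{z:P(z)>0}G(\lambda_z)$.

**Lemma 2.** For a sufficiently small absolute constant $c_0>0$, the following hold.

(a) If $w\le c_0\sqrt k$ and $\alpha=1/2$, then $G(P)\le1$.

(b) If $\max_z\lambda_z\le\mu$, $1/k\le\mu\le c_0k$, $w\le c_0\rho(k,\mu)$ and $\alpha=1/\ln(e^2k/\mu)$, then $G(P)\le e^{-n}$.

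(c) If $\{z:\lambda_z\le4w\}$ has mass at least $\varepsilon/2$, $w\le c_0(\varepsilon k/\ln k)^{2/3}$ and $\alpha=1/\ln(e^2k)$, then $G(P)\le e^{-n}$.

*Proof.* (a) For $\lambda\ge16w^2$, the bracket in (2) is at most $\frac12+2\pi w/\sqrt k\le1$. For $\lambda<16w^2\le k$,
$$\mathrm{gain}(\lambda)\ge\frac{\min\{\lambda,\sqrt\lambda\}}{112w}\ge\frac{4\min\{\lambda,\sqrt\lambda\}}{\sqrt k}=\mathrm{cost}(\lambda).$$

(b) We use $(k/\mu)^\alpha\le e$ and $\alpha\le1/2$ in three cases.

- If $\lambda\le\mu\le1$, the cost is at most $4e\lambda/k$. Since $\alpha\ln(e/\mu)\le1$, the gain is at least $\lambda\alpha\ln(e/\mu)/(16w)\ge\lambda/(16c_0k)$.
- If $\lambda\le1\le\mu$, the cost is at most $4e\lambda\sqrt\mu/k$. The gain is at least $\alpha\lambda/(16w)\ge\lambda\sqrt\mu/(16c_0k)$.
- If $1<\lambda\le\mu$, the cost is at most $4(\lambda/k)^{1/2}(\mu/k)^{1/2-\alpha}\le4e\sqrt{\lambda\mu}/k$. The gain is at least $12\sqrt{\lambda\mu}/k$. Indeed, $\alpha\sqrt\lambda/w\ge\sqrt{\lambda\mu}/(c_0k)$, and $\alpha/14\ge12\mu/k$ because $\mu/k\le c_0$.

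In each case $G(\lambda)\le1-\lambda/k$. The claim follows from $\sum_z\lambda_z/k=n$.

(c) For $\lambda\le k$, the cost is at most $11\lambda/k$. For $\lambda>k$, inequality (2) gives $G(\lambda)\le3\sqrt{\lambda/k}\le e^{2\lambda/k}$. For $\lambda\le4w$, the gain is at least $\alpha\lambda/(32w^{3/2})$. Therefore
$$\ln G(P)\le11n-\frac{\alpha\varepsilon N}{64w^{3/2}}\le-n.\qquad∎$$

### A.3 One distribution

Let $\Psi(P)$ be the $\ell_1$ distance between $Q_P$ and the law of $S_I(D)$. It is a function of the hash functions. Put $\kappa=3\sqrt N$.

**Lemma 3.** If $P$ has at most $N^6$ support points, then for every $\tau>0$,
$$\mathbb E\,\Psi(P)\le\sqrt{\tau/M}+2\kappa(\kappa/\tau)^\alpha G(P).$$

*Proof.* Let $\tilde q$ be the law of a multiset with independent Poisson$(\lambda_z/k)$ multiplicities. Define
$$W_i(\sigma,S)=\Pr_{D\sim P^N}[\sigma_i(D)=\sigma,\ S_i(D)=S].$$
The law of $S_I(D)$ gives $S$ the mass $\frac1M\sum_{i,\sigma}W_i(\sigma,S)$.

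Condition on all rounding hashes. For each $i$, the sum $\sum_\sigma W_i(\sigma,S)$ has mean $Q_P(S)$. Each $W_i(\sigma,S)$ depends on at most $N^7$ values of $h^i_{\rm keep}(\sigma,\cdot,\cdot)$. Hence, for fixed $S$, these variables are pairwise independent over $(i,\sigma)$.

Split each variable into a small part $W_i\mathbb 1[W_i\le\tau\tilde q(S)]$ and the remaining large part. The sum of the small parts, divided by $M$, has conditional variance at most $\tau\tilde q(S)Q_P(S)/M$. Summing standard deviations over $S$ and applying Cauchy–Schwarz, the small parts contribute at most $\sqrt{\tau/M}$ to $\mathbb E\Psi(P)$.

The large parts contribute at most twice their expected total mass. That mass is
$$\Pr\big[W_1(\sigma_1(D),S_1(D))>\tau\tilde q(S_1(D))\big],\tag{3}$$
where the probability is over $D$ and the hash functions.

The selection coins $\mathbb 1[h^1_{\rm keep}(\sigma_1(D),z,j)=0]$, for $z$ in the support and $j\le N$, are independent Bernoulli$(1/k)$ variables. They are independent of $D$ and of the rounding offsets. Extend them with fresh coins for $j>N$.

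The law $P^N$ is the product of Poisson$(\lambda_z)$ laws conditioned on total size $N$, an event of probability at least $1/\kappa$. We replace $P^N$ by this product twice: once in the definition of $W_1$, and once for $D$ in (3). Each replacement costs a factor of at most $\kappa$.

After the replacements, the ratio $W_1/\tilde q$ is a product over $z$ of independent copies of the ratio in Section A.1, with parameters $\lambda_z$. Markov's inequality for its $\alpha$-th power bounds (3) by $\kappa(\kappa/\tau)^\alpha G(P)$. ∎

Take $\tau=\kappa N^6$. In each case of Lemma 2, with $n\ge3\ln N$ in cases (b) and (c), Lemma 3 gives
$$\mathbb E\,\Psi(P)\le\sqrt3\,N^{-9/4}+6N^{-5/2}\le2N^{-2}.\tag{4}$$

### A.4 All distributions simultaneously

Call a distribution *empirical* if it is the empirical law of a list of $N^6$ samples. There are at most $2^{bN^6}$ such distributions.

Changing one classifier's hash functions changes $\Psi$ by at most $2/M$. By McDiarmid's inequality, $\Psi$ exceeds its mean by $N^{-2}$ with probability at most $e^{-M/(2N^4)}$. By (4) and a union bound, except with probability $2^{-N-1}$, every empirical distribution satisfying the relevant case of Lemma 2 has $\Psi\le3N^{-2}$. Assume this event.

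Let $P\in\mathcal P$, and let $\hat P$ be the empirical law of $N^6$ draws from $P$. We check that $\hat P$ satisfies the relevant case of Lemma 2 with probability at least $1-2N^{-2}$. Since $\mathbb E\|\hat P-P\|_2^2\le N^{-6}$, we have $N\hat P(z)\le\lambda_z+1/N$ for all $z$, except with probability $N^{-2}$.

- In case (a), there is nothing to check.
- In case (b), if $2\mu\le c_0k$, apply Lemma 2(b) with $2\mu$, which changes $\rho$ by a constant factor. Otherwise $\rho(k,\mu)=O(\sqrt k)$, and Lemma 2(a) applies for small $c_1$.
- In case (c), Chebyshev's inequality shows that $\{z:\lambda_z\le3w\}$ has $\hat P$-mass at least $\varepsilon-N^{-2}$, except with probability $N^{-2}$. This is at least $\varepsilon/2$, because $w\ge4$ forces $\varepsilon\ge1/k$.

A sample from $\hat P^N$ picks $N$ positions in the list. They are distinct except with probability $N^{-4}/2$, and in that case the sample has law $P^N$ after averaging over the list. As a function of the law of $D$, the quantity $\Psi$ is convex, at most $2$, and $2$-Lipschitz in $\ell_1$. Hence
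$$\Psi(P)\le\mathbb E_{\hat P}\Psi(\hat P)+2N^{-4}\le7N^{-2}+2N^{-4}\le1/N.$$
This proves faithfulness.

For sensitivity, fix $D$ with $|D|<2N$ and a sample $z$. Inserting $z$ changes $S_i(D)$ only if the sketch changes or the new copy is selected. This has probability at most $1/w+1/k\le2/w$, independently over $i$.

By Hoeffding's inequality, more than $3M/w$ subsets change with probability at most $e^{-2M/w^2}$. There are at most $(2^b+1)^{2N}$ pairs $(D,z)$, so the total failure probability is at most $2^{-N-1}$. A removal reverses an insertion, so removals are covered too. ∎

## B. Proof of Theorem 3

Use the splitter of Theorem 2(c) with $w=\lfloor c_1(\varepsilon k/\ln k)^{2/3}\rfloor$, and predict by (1), breaking ties by index. One edit changes the difference of two scores by at most $1+\frac w3\cdot\frac6w=3$. It is therefore sound to certify every integer $r$ for which the winning score leads by more than $3r$.

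For a test sample $(x,y)$, put $\lambda=\lambda_{(x,y)}$ and $\nu=\sum_{c\ne y}\lambda_{(x,c)}$. Call the sample *ambiguous* if $\nu>\lambda/72$, that is, if $P(y\mid x)<72/73$.

Let $e(x)=1-\max_cP(c\mid x)$. Given $x$, ambiguity has probability $e(x)$ if $e(x)\le1/73$, and at most $1\le73e(x)$ otherwise. No learner beats the Bayes error $\mathbb E\,e(x)$. So ambiguity has probability at most $73\,\mathrm{err}(f,P)$.

For a sample that is not ambiguous, Chernoff bounds give the following, except with probability $2e^{-w/72}$.

- If $\lambda>3w$, the count of $(x,y)$ is at least $\lambda/2$, and the other labels of $x$ have total count at most $\lambda/4$. Then $y$ leads by at least $\lambda/4-w/3\ge w/12$, whatever the votes are.
- If $\lambda\le3w$, then $\nu\le w/24$, and the other labels have total count at most $w/12$. If also $V_y\ge3/4$, then $y$ leads by at least $w/6-w/12=w/12$.

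If the samples with $\lambda\le3w$ have mass below $\varepsilon$, we count them all as failures. Otherwise the splitter is faithful to $P$, and $V_y<3/4$ has probability at most $4\,\mathrm{err}(f,P)+4/N$. Thus, for every integer $r<w/36$,
$$\mathrm{CF}(r)\ge1-77\,\mathrm{err}(f,P)-\varepsilon-4/N-2e^{-w/72}.$$
For large $k$, we have $4/N+2e^{-w/72}\le\varepsilon$. ∎

## C. Proof of Theorem 4

### C.1 A cheap perturbation

We use two-function hypercontractivity (O'Donnell, 2014, Chapters 9–10). Let $\omega$ be a string of fair bits, and obtain $\omega'$ by flipping each bit independently with probability $p\le1/2$. Then for all sets $E,E'$,
$$\Pr[\omega\in E,\ \omega'\in E']\le(\Pr[E]\Pr[E'])^{1/(2-2p)}\le(\Pr[E]\Pr[E'])^{(1+p)/2}.$$
This extends to countably many bits by approximation.

Put $\Lambda=\sqrt{Nt}$ if $t\le N$, and $\Lambda=N\ln(et/N)$ otherwise.

**Lemma 4.** Let $t$ be a power of two and $0<p\le1/2$. There is a coupling $(D,D')$ of two multisets, each of $N$ uniform draws from $[t]$, such that

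(i) $\mathbb E\,d_{\rm sym}(D,D')=O(p\Lambda)$;

(ii) $\Pr[D\in E,\ D'\in E']\le(\Pr[D\in E]\Pr[D'\in E'])^{(1+p)/2}$ for all families $E,E'$.

*Proof.* Take a complete binary tree with $t$ leaves. Give each internal node $v$ a sequence of fair bits, read as a number $u_v\in[0,1]$. Let $F_m$ be the quantile function of $\mathrm{Binomial}(m,1/2)$.

The root receives $N$ samples. A node that receives $m$ sends $F_m(u_v)$ to its left child and the rest to its right child. The leaf counts define $D$. Define $D'$ in the same way after flipping every bit with probability $p$. Hypercontractivity gives (ii).

Stochastic ordering gives $F_{m+1}-F_m\in\{0,1\}$, so both shares are nondecreasing in $m$. Changing one node's split by $\Delta$ therefore changes the leaf counts by $2|\Delta|$ in total.

Flip bit $i$ at a node that receives $m$ samples. Put $h=2^{-i}$ and $g=F_m-m/2$. The function $g$ is nondecreasing and has $L^2$ norm $\sqrt m/2$. Hence
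$$\mathbb E|\Delta|\le2\int_0^{1-h}\big(g(u+h)-g(u)\big)\,du=2\Big(\int_{1-h}^1g-\int_0^hg\Big)\le\sqrt{2hm}.$$

Summed over $i\ge1$, the expected changes in the leaf counts total at most $7\sqrt m$. At depth $j$, the node counts satisfy $\sum_v\sqrt{m_v}\le\min\{\sqrt{N2^j},N\}$. The sum over all bits of the tree is thus $O(\Lambda)$.

Now perform the random flips one at a time. Each intermediate string is uniform and independent of the next decision to flip. Almost surely the intermediate multisets eventually equal $D'$, because the quantile functions have finitely many jumps. The triangle inequality gives (i). ∎

### C.2 A learner that evades the defense

For $t\ge n$, put
$$H=\tfrac12\lfloor n/2\rfloor\ln(2t/n),\qquad\theta=e^{-H}.$$
Then $H\ge0.173n-0.35$ and $H\ge\frac n5\ln(2t/n)\ge n/8$.

**Lemma 5.** Let $P$ be uniform on $t\ge n$ samples. Every family $B$ of at most $2e^{n/30}/\theta$ multisets has $Q_P(B)\le4e^{-n/8}$.

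*Proof.* Put $s=\lfloor n/2\rfloor$. By a Chernoff bound, $S\sim Q_P$ has fewer than $s$ elements with probability at most $e^{-n/8}$.

Given any size of at least $s$, condition on all but $s$ of the draws. Each multiset then has probability at most $s!/t^s\le(n/2t)^s=\theta^2$. So
$$Q_P(B)\le e^{-n/8}+2e^{n/30-H}\le4e^{-n/8}.\qquad∎$$

For a classifier $g$ and a family $B$, let $f_{g,B}$ be the learner that returns the constant classifier $0$ on $B$ and returns $g$ elsewhere. We want $B$ to contain every likely call. Since the defense is adaptive, the likely calls themselves depend on $B$. A fixed-point argument resolves this.

**Lemma 6.** Fix a defense, $P$ and $g$. There is a random family $B$, always of size at most $2^{\ell+1}M/\theta$, such that every multiset $S$ satisfies at least one of the following.

- $S\in B$ with probability one.
- For every seed, the run on $D\sim P^N$ with learner $f_{g,B}$ calls $S$ with probability at most $\theta$, over $D$ and $B$.

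*Proof.* Only a finite set $\mathcal S$ of multisets can ever be called. For $\beta\in[0,1]^{\mathcal S}$, put each $S$ in $B$ independently with probability $\beta_S$. Let $a(S;\beta)$ be the maximum over seeds of the probability that $S$ is called. It is continuous in $\beta$.

Let $\phi$ equal $0$ on $[0,\theta/2]$, equal $1$ on $[\theta,1]$, and be linear in between. By Brouwer's theorem, some $\beta$ satisfies $\beta_S=\phi(a(S;\beta))$ for all $S$. This gives the stated alternatives.

If $\beta_S>0$, some seed calls $S$ with probability above $\theta/2$. For each seed, the call probabilities sum to at most $M$. So at most $2^\ell\cdot2M/\theta$ multisets have $\beta_S>0$. ∎

### C.3 Gluing two runs

Let $t\ge n$ be a power of two. Consider two pairs $(P,g)$ and $(P',g')$, where each distribution is uniform on $t$ samples indexed by $[t]$. Draw their families $B,B'$ independently from Lemma 6. By Lemma 5, each learner returns its classifier, $g$ or $g'$, except with probability $\delta$.

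Set $p=2L/H$. The assumptions $n\ge300$ and $M\le e^{n/30}$ give $p\le1/2$. Draw $(D,D')$ from Lemma 4, independently of $B,B'$, and map the indices to the respective samples. Run the defense on $(D,f_{g,B})$ and on $(D',f_{g',B'})$ with the same uniform seed.

**Lemma 7.** Fix $x$, classes $c\ne c'$, and $r\ge10\,\mathbb E\,d_{\rm sym}(D,D')$. Let $E$ be the event that the first run certifies $c$ at $x$ with radius at least $r$. Let $E'$ be the corresponding event for the second run and $c'$. Then
$$\Pr[E]+\Pr[E']\le1.2.$$

*Proof.* A *conflict* is a multiset that both runs call and that is not in $B\cap B'$. Fix the seed, and let $a(S)$ and $a'(S)$ be the two call probabilities. By Lemma 6, $S$ can be a conflict only if $a(S)a'(S)\le\theta$.

For such an $S$, apply Lemma 4(ii) conditionally on $B,B'$. Then average over $B,B'$, using their independence and Jensen's inequality. Both runs call $S$ with probability at most
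$$\big(a(S)a'(S)\big)^{(1+p)/2}\le\theta^{p/2}\sqrt{a(S)a'(S)}.$$
By Cauchy–Schwarz, a conflict exists with probability at most $M\theta^{p/2}=0.1$. By Markov's inequality, $d_{\rm sym}(D,D')>r$ with probability at most $0.1$.

Suppose neither happens. Let $f^*$ equal $f_{g,B}$ on the calls of the first run and $f_{g',B'}$ elsewhere. The two learners agree on every shared call, so $f^*$ reproduces both runs. If $E$ and $E'$ both held, the defense would be unsound for $f^*$. Hence $\Pr[E\cap E']\le0.2$. ∎

### C.4 Completing the proof

**Part (a).** Take a power of two $t\in[n,2n)$. Let $P=P'$ be uniform on $t$ samples, let $g\equiv0$ and $g'\equiv1$, and let $x$ be any input. Since $t\le N$ and $H\ge n/8$,
$$\mathbb E\,d_{\rm sym}(D,D')=O\big(L\sqrt{Nn}/n\big)=O(\sqrt k\,L).$$
By Lemma 7, one of the two runs certifies its class at radius $C\sqrt k\,L$ with probability at most $0.6$. The same holds for some fixed value of its random family. That value defines the required learner.

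**Part (b).** Put $\mu=(kL)^{2/3}$, so that $2\le\mu\le k$. Take a power of two $t\in[N/\mu,2N/\mu)$, so that $n\le t\le N$. Choose distinct inputs $x_0,\dots,x_{t-1}$.

For each $y\in\{0,1\}^t$, let $P_y$ be uniform on the samples $(x_j,y_j)$. Let $g_y$ be a classifier that labels them correctly, and take $B_y$ from Lemma 6. Every value of $B_y$ gives a learner with test error at most $\delta$.

Fix $y$ and $j$, and let $y'$ differ from $y$ only at $j$. Couple the runs for $y$ and $y'$ as in Section C.3. The distance comes from the perturbation and from relabeling the copies of $x_j$. Thus
$$\mathbb E\,d_{\rm sym}(D,D')\le O\big(L\sqrt{Nt}/n\big)+2N/t=O\big(kL/\sqrt\mu+\mu\big)=O(\mu).$$

Apply Lemma 7 at $x_j$, with classes $y_j,y'_j$ and radius $C\mu$. Average over uniform $y$ and $j$. The pairs $(y,j)$ and $(y',j)$ have the same law, so both terms equal the average certified fraction. This average is at most $0.6$. Some $y$ and some value of $B_y$ therefore give the required distribution and learner. ∎

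## D. Proof of Theorem 5

Take a power of two $t\in[N/\mu,2N/\mu)$, and let $P$ be uniform on $t$ samples. Then $t\ge n$ and $\max_z\lambda_z\le\mu$. Define $H$ and $\theta$ as in Section C.2.

Let $B$ consist of the multisets $S$ with $\Pr[S_i(D)=S]>\theta$ for some $i$. It has at most $M/\theta$ members. Lemma 5 and faithfulness give
$$\Pr[S_I(D)\in B]\le4e^{-n/8}+1/N\le1/4.$$

Apply Lemma 4 with $p=2/H$. For each $i$,
$$\Pr[S_i(D)=S_i(D')\notin B]\le\sum_{S\notin B}\Pr[S_i(D)=S]^{1+p}\le\theta^p=e^{-2}.$$
Consequently,
$$\tfrac12\le\Pr[S_I(D)\ne S_I(D')]\le\eta\,\mathbb E\,d_{\rm sym}(D,D')=O(\eta\Lambda/H).$$

We have $H=\Omega(n\ln(e^2k/\mu))$. Also $\Lambda=O(N/\sqrt\mu)$ for $\mu\ge1$, and $\Lambda=O(N\ln(e/\mu))$ for $\mu\le1$. Hence $\Lambda/H=O(\rho(k,\mu))$. ∎

## E. Proof of Theorem 6

Choose a prime $v\in[N^4,2N^4]$ and put $t=\lceil12n\rceil$. Hash each numbered copy $(z,j)$ into $\mathbb F_v$ with a standard almost-universal hash. This uses $O(\log N+\log b)$ bits and has collision probability at most $2/v$. Then apply a uniformly random polynomial of degree below $t$, and reduce modulo $k$ to choose the partition. For every seed, one edit changes one partition.

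Fix $D$ of size $N$ and one partition. The first hash is injective on the numbered copies in $D$, except with probability $N^{-2}$. In that case, the membership indicators are $t$-wise independent, with a common mean $p$ satisfying $|p-1/k|\le N^{-4}$. If $t\ge N$, they are fully independent.

Otherwise, consider a set $T$ of fewer than $t$ copies. By the Bonferroni inequalities, the probability that the partition equals $T$ differs from its fully independent value by at most $\binom{N-|T|}{t-|T|}p^t$. Under either law, the partition has at least $t$ elements with probability at most $\binom Ntp^t$. Summing, the total variation distance is at most
$$2^t\binom Ntp^t\le(2eNp/t)^t\le2^{-t}.$$

Replacing $p$ by $1/k$ costs at most $N^{-3}$. Averaged over the seed, each partition is therefore within $N^{-2}+2^{-t}+N^{-3}\le1/N$ of $Q_P$. The proof of Theorem 1 now applies with $\eta=1/k$. ∎
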